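\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Convergence of Iterative LLM-Based Neural Architecture Search:\\
A Counting Proof with a Corrected Limit Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

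\begin{document}
\maketitle

\begin{abstract}
In iterative neural architecture search (NAS), a large language model (LLM) is repeatedly fine-tuned on the good architectures it has generated. The main convergence theorem of Adhikari, Timofte and Ignatov asserts that the probability $C_t$ of generating an elite architecture (1)~is non-decreasing up to sampling error, (2)~converges to a fixed point of the Cross-Entropy update, and (3)~tends to~$1$ under an expressiveness condition. We prove (1) and (2) by counting. Under the theorem's hypotheses, $C_t$ is the number of elite architectures the model can generate times their common probability. Neither factor decreases, and their product is at most~$1$. The proof needs no Jensen inequality, concentration bound, compactness or assumption on the projection. It also gives more: with probability tending to one as the batch size grows, the sampling error is zero in every cycle and the fixed point is reached in finitely many cycles. Claim~(3) cannot be proved at its stated strength, because it is false, as is the accompanying geometric rate. We give a three-point counterexample and replace (3) by a necessary and sufficient condition.
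\end{abstract}

\section{Introduction}
\label{sec:intro}

An LLM can search for neural architectures by writing programs, keeping those that pass an accuracy threshold and a novelty test, and training on the resulting corpus~\citep{khalid2026,adhikari2026delta}. \citet{adhikari2026conv} formalised this loop as a parametric Cross-Entropy (CE) method. Their main convergence result, Theorem~3 of that paper, concerns the probability $C_t$ that the model of cycle $t$ generates an elite architecture, when each cycle draws $N$ candidates. Under their regularity assumption it makes three claims:
\begin{enumerate}[label=(\arabic*),noitemsep]
  \item $C_{t+1}\ge C_t-\varepsilon_t$, with sampling error $\varepsilon_t=O(N^{-1/2})$;
  \item $C_t$ converges to a fixed point $C^*$ of the CE operator;
  \item $C^*=1$ if the elite set is finite and some model in the family gives positive probability to each of its elements.
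\end{enumerate}
Their Corollary~4 adds the rate $C_t\ge 1-(1-C_0)^t$ under the hypothesis of~(3).

Their proof passes through a theorem on mean quality. That theorem needs a concentration estimate for the fitted model, and an extra assumption that projecting onto the model family preserves gains in quality. \textit{Is either ingredient necessary? Why should the limit be a fixed point? When is it equal to one?} All three questions are settled by observing that the training corpus is a \emph{set}. Its empirical distribution takes only the values $0,1,\frac12,\frac13,\dots$, so it can approach a given distribution only by becoming equal to it. From there, claims (1) and (2) follow from one comparison of likelihoods and the fact that a bounded non-decreasing sequence of integers is eventually constant. We do not prove claim~(3) as stated: we refute it and prove a corrected version.

After reviewing earlier proofs in Section~\ref{sec:related}, we fix the model in Section~\ref{sec:framework} and give the results in Section~\ref{sec:theory}. Section~\ref{sec:examples} contains the counterexample, and Section~\ref{sec:discussion} compares the proofs and their scope. Complete proofs of the main results are in Appendix~\ref{app:proofs}.

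\section{Related Work}
\label{sec:related}

\paragraph{Cross-Entropy Method.}
The CE method~\citep{rubinstein1999,deboer2005} alternates between selecting elite samples and fitting a distribution to them. The version studied here has a growing corpus without repetitions. Both this model and its hypotheses are taken from \citet{adhikari2026conv}. We use none of their results, and we do not treat their theorems on delta generation, mode collapse or proxy reliability.

\paragraph{Expectation-Maximisation.}
The simplest earlier route to monotonicity that we know is the Expectation-Maximisation (EM) inequality of \citet{dempster1977}. It was applied to reward maximisation by \citet{dayan1997}, to estimation-of-distribution algorithms by \citet{brookes2020}, and to LLM training by \citet{singh2024} and \citet{xu2025}. It uses Jensen's inequality to show that the infinite-sample update does not lower the success probability. Sampling error needs a separate estimate, and identifying the limit needs continuity and compactness conditions~\citep{wu1983}. We borrow one idea from EM: compare the likelihood of the new model with that of the current one.

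\paragraph{Self-Training with Expressive Models.}
\citet{strupl2022} prove global convergence of reward-weighted regression when there is no function approximation. \citet{liu2026} give finite-sample guarantees for finite model classes that contain the filtered distribution. They also note that the idealised update then succeeds in a single step, which is the phenomenon behind our Corollary~\ref{cor:rate}. We know of no earlier counting proof of the convergence theorem and no earlier correction of claim~(3).

\section{Mathematical Framework}
\label{sec:framework}

\subsection{Architectures and Models}

Let $\cA$ be the countable set of architectures, $q:\cA\to[0,1]$ a quality function, and $\cE=\{a:q(a)\ge\tau\}$ the elite set. Let $\cF$ be any family of probability distributions on $\cA$. We write $p(\cdot\mid\cE)$ for $p$ conditioned on $\cE$, taken to be zero if $p(\cE)=0$.

For a finite non-empty $D\subseteq\cA$, let $U_D$ be the uniform distribution on $D$. The result of fine-tuning on $D$ is
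\[
  M(D)=\arg\max_{p\in\cF}\ \prod_{a\in D}p(a).
\]
As in the original definition, we take this expression to be well defined: the maximum is attained, and any ties are resolved by a fixed rule.

\subsection{The Search Process}

\begin{definition}[Iterative LLM-NAS]
\label{def:nas}
Fix $p_0\in\cF$ and a finite non-empty static corpus $D_{-1}=\cL$. In cycle $t=0,1,\dots$:
\begin{enumerate}[leftmargin=*,noitemsep]
  \item \textbf{Sample.} Draw $N$ independent candidates from $p_t$.
  \item \textbf{Admit.} Obtain the set $D_t$ by adding to $D_{t-1}$ the elite candidates that pass the novelty filter.
  \item \textbf{Fit.} Put $p_{t+1}=M(D_t)$.
\end{enumerate}
The elite concentration is $C_t=p_t(\cE)$.
\end{definition}

This is Definition~3 of \citet{adhikari2026conv}, with $D_t$ for their $S_t\cup\cL$ and $U_{D_t}$ for their $\hat p_{S_t}$. We allow any novelty filter. Their Assumption~1 is the following.

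\begin{assumption}[Regularity]
\label{ass:reg}
(a)~$q$ takes values in $[0,1]$.
(b)~$\rho_0:=p_0(\cE)>0$.
(c)~For each $t$, the corpus distribution $U_{D_t}$ approaches $p_t(\cdot\mid\cE)$ as $N\to\infty$.
(d)~For claim~(3) and the rate only: $\cE$ is finite, and some member of $\cF$ is positive on all of $\cE$.
\end{assumption}

Part~(c) is stated there as convergence in distribution. We need only the weak form that, for each $t$ and $a$,
\begin{equation}
  U_{D_t}(a)-p_t(a\mid\cE)\longrightarrow 0\quad\text{in probability}.
  \label{eq:consistent}
\end{equation}
We write \emph{w.h.p.}\ for ``with probability tending to $1$ as $N\to\infty$''.

\subsection{Fixed Points of the CE Operator}

The CE operator sends $p$ to a minimiser over $\cF$ of the Kullback--Leibler divergence $\KL(p(\cdot\mid\cE)\,\|\,\cdot)$. A model $p\in\cF$ with $p(\cE)>0$ is a \emph{fixed point} if it is itself such a minimiser. Claim~(2) says that $\lim_t C_t=p^*(\cE)$ for a fixed point $p^*$. By definition,
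\[
  \KL(U_D\,\|\,p)=-\log|D|-\frac1{|D|}\log\prod_{a\in D}p(a),
\]
so $M(D)$ minimises $\KL(U_D\,\|\,\cdot)$. Hence
\begin{equation}
  p=M(D)\ \text{ and }\ p(\cdot\mid\cE)=U_D
  \quad\Longrightarrow\quad p\text{ is a fixed point}.
  \label{eq:fixed}
\end{equation}

\section{Main Theoretical Results}
\label{sec:theory}

\subsection{Consistent Estimation Is Exact}

The following fact is elementary, and we claim no novelty for it.

\begin{lemma}[Limits of Uniform Distributions]
\label{lem:exact}
Let $r$ be a fixed probability distribution on $\cA$ with support $B$, and let $D$ be a random finite non-empty set depending on $N$. If $U_D(a)\to r(a)$ in probability for every $a$, then $B$ is finite, $r=U_B$, and $D=B$ w.h.p.
\end{lemma}

\begin{proof}[Proof sketch]
A sequence in $\{0,1,\frac12,\frac13,\dots\}$ with a positive limit is eventually constant. Appendix~\ref{app:proofs} has the details.
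\end{proof}

\subsection{Convergence of the Elite Concentration}

\begin{theorem}[Convergence in Finitely Many Cycles]
\label{thm:main}
Under Assumption~\ref{ass:reg}(b) and~(c), there are an integer $T$ and a model $p^*\in\cF$, neither depending on $N$, such that w.h.p.\ all of the following hold.
\begin{enumerate}[noitemsep]
  \item $C_{t+1}\ge C_t$ for every $t\ge0$.
  \item $p_t=p^*$ for every $t>T$, and $p^*$ is a fixed point of the CE operator. In particular, $C_t\to C^*:=p^*(\cE)$.
  \item $C^*=1$ if and only if $\cF$ contains the uniform distribution on the final corpus $D_T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
By Lemma~\ref{lem:exact}, $p_t$ gives a common mass $m_t$ to each element of its elite support $B_t$, and the corpus is exactly $B_t$. The next model fits $B_t$ at least as well as $p_t$ does, which forces $B_{t+1}\supseteq B_t$ and $m_{t+1}\ge m_t$. Thus both factors in
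\[
  C_t=m_t\,|B_t|\le 1
\]
are non-decreasing. The set $B_t$ must stop growing, and then \eqref{eq:fixed} applies. Appendix~\ref{app:proofs} has the complete proof.
\end{proof}

\begin{remark}[Sampling error]
Parts~1 and~2 contain claims (1) and~(2), for finite or infinite $\cE$. Indeed, the errors $\varepsilon_t=\max(C_t-C_{t+1},0)$ vanish simultaneously w.h.p., so they are $O(N^{-1/2})$ in probability, uniformly in $t$. For a fixed similarity filter, Proposition~\ref{prop:exp} in Appendix~\ref{app:remarks} shows that their expectation is exponentially small in $N$.
\end{remark}

\begin{corollary}[Rate for an Expressive Family]
\label{cor:rate}
Suppose also that $p_0(\cdot\mid\cE)\in\cF$. Then w.h.p.\ $C_t=1$ for every $t\ge1$, and so $C_t\ge1-(1-\rho_0)^t$ for every $t\ge 0$. The added hypothesis holds in each of these cases:
\begin{enumerate}[label=(\roman*),noitemsep]
  \item $\cF$ consists of all distributions on $\cA$;
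  \item $\cE$ is finite, $U_\cE\in\cF$, and $p_0$ is positive on all of $\cE$.
\end{enumerate}
\end{corollary}

\section{Case Study on Three Architectures}
\label{sec:examples}

Take two elite architectures $a,a'$ and one non-elite architecture $b$, and let $\cL=\{a\}$. We list probabilities in the order $(a,a',b)$.

\paragraph{Both factors can grow.}
Let $\cF$ consist of $p_0=(\frac14,0,\frac34)$ and $p=(\frac13,\frac13,\frac13)$, and let the filter admit $a'$. Then $D_0=\{a\}$, and for each $t\ge1$ we have $p_t=p$ and, w.h.p., $D_t=\{a,a'\}$. Assumption~\ref{ass:reg} holds, and $C_t=m_t|B_t|$ rises from $\frac14\cdot1$ to $\frac13\cdot2$.

\paragraph{The limit need not be one.}
That example already has $C^*<1$ despite Assumption~\ref{ass:reg}(d). The original proof of claim~(3) uses the stronger property $U_\cE\in\cF$, which does not follow from~(d). Even this property is insufficient.

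\begin{proposition}[Failure of Claim (3) and of the Geometric Rate]
\label{prop:counter}
There is an instance satisfying Assumption~\ref{ass:reg}(a)--(d), with $U_\cE\in\cF$, in which $C_t=\frac23$ for every $t$ and $N$.
\end{proposition}

\begin{proof}
Let $\cF$ consist of $p_0=(\frac23,0,\frac13)$ and $U_\cE=(\frac12,\frac12,0)$, and let $q$ be the indicator of $\cE$. The only elite architecture that $p_0$ generates is $a$, and $M(\{a\})=p_0$ because $\frac23>\frac12$. By induction, $D_t=\{a\}$ and $p_t=p_0$ for all $t$. Parts (a) and (b) are clear, (c) holds with equality, and $U_\cE$ witnesses~(d).
\end{proof}

Here the claimed rate would give $C_2\ge\frac89$. In the first example $p_0$ may be replaced by $p$ and $\cL$ by $\{a,a'\}$, which gives $C_t=\frac23$ from an initial model of full support. So neither $U_\cE\in\cF$ nor the positivity of $p_0$ can be dropped from Corollary~\ref{cor:rate}(ii).

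\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{Relation to earlier proofs.}
Table~\ref{tab:compare} lists what each route uses. The printed proof of \citet{adhikari2026conv} is brief because it invokes their Theorem~2. That theorem requires their quality-monotone projection assumption, which is not a hypothesis of their Theorem~3. It also uses an $O(N^{-1/2})$ bound on the distance between the fitted and ideal models, which is asserted without derivation. Their proof of claim~(2) then omits the errors $\varepsilon_t$ and does not verify the fixed-point property. The EM route is rigorous, but it needs a separate argument for each row of the table; Appendix~\ref{app:remarks} carries these out for comparison. Our proof obtains all three rows from Lemma~\ref{lem:exact} and the single inequality~\eqref{eq:compare}.

\begin{table}[t]
\centering
\caption{Ingredients of the three routes to claims (1) and (2).}
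\label{tab:compare}
\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{EM route} & \textbf{This paper}\\
\midrule
Monotonicity & extra assumption & Jensen's inequality & $x^k\ge y^k\Rightarrow x\ge y$\\
Sampling error & concentration of the fit & bound on empirical KL & zero, by Lemma~\ref{lem:exact}\\
Fixed point & not verified & compactness, continuity & a bounded integer\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.}
(i)~The proof is short because Assumption~\ref{ass:reg}(c) is much stronger than it looks. For a corpus without repetitions, it forces the initial model to be uniform on a finite elite support. A real LLM should not be expected to satisfy this, so neither the original theorem nor ours explains the plateaus seen in experiments.
(ii)~One could change the algorithm to train on each batch with repetitions, as in classical CE. The counting proof does not apply to that process. Proposition~\ref{prop:em} treats it by EM and shows that the fixed-point claim can then fail without a further hypothesis.
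(iii)~Like the original analysis, ours idealises fine-tuning as exact likelihood maximisation.

\section{Conclusion}
\label{sec:conclusion}

Under the hypotheses of \citet{adhikari2026conv}, monotonicity and convergence to a fixed point both follow from the factorisation $C_t=m_t|B_t|$ (Theorem~\ref{thm:main}). Their expressiveness condition implies neither $C^*=1$ nor the geometric rate (Proposition~\ref{prop:counter}). The limit is one exactly when the family contains the uniform distribution on the final corpus. It remains to find a weaker substitute for consistent estimation that a novelty-filtered LLM could plausibly satisfy.

\appendix

\section{Full Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
The values of $U_D$ lie in the closed set $\{0,1,\frac12,\frac13,\dots\}$, whose non-zero points are isolated. So for each $a\in B$ we have $U_D(a)=r(a)$ w.h.p., which means that $a\in D$ and $|D|=1/r(a)$. Applying this to any two elements of $B$ shows that $r$ is constant on $B$. Hence $B$ is finite and $r=U_B$. Applying it to all elements of $B$ gives $B\subseteq D$ and $|D|=|B|$ w.h.p.
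\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct by induction models $\bar p_t\in\cF$, non-random and independent of $N$, with $\bar p_t(\cE)>0$ and $p_t=\bar p_t$ w.h.p. Start with $\bar p_0=p_0$. Given $\bar p_t$, let $B_t=\{a\in\cE:\bar p_t(a)>0\}$. By \eqref{eq:consistent}, Lemma~\ref{lem:exact} applies to $D_t$ and $\bar p_t(\cdot\mid\cE)$. So $B_t$ is finite, $\bar p_t$ has a constant value $m_t>0$ on $B_t$, and $D_t=B_t$ w.h.p. Put $\bar p_{t+1}=M(B_t)$, so that $p_{t+1}=\bar p_{t+1}$ w.h.p. Since $\bar p_t$ competes in the maximisation defining $M(B_t)$,
\begin{equation}
  \prod_{a\in B_t}\bar p_{t+1}(a)\ \ge\ m_t^{|B_t|}\ >\ 0.
  \label{eq:compare}
\end{equation}
In particular $\bar p_{t+1}(\cE)>0$, which completes the induction.

No factor in \eqref{eq:compare} is zero, so $B_t\subseteq B_{t+1}$. Each factor therefore equals $m_{t+1}$, and \eqref{eq:compare} gives $m_{t+1}\ge m_t$. Thus both factors of
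\begin{equation}
  \bar p_t(\cE)=m_t\,|B_t|
  \label{eq:product}
\end{equation}
are non-decreasing, and $|B_t|\le 1/m_0$. It follows that $B_{T+1}=B_T$ for some $T\le 1/m_0-|B_0|$. Put $p^*=\bar p_{T+1}=M(B_T)$. The recursion gives $\bar p_t=p^*$ for all $t>T$.

The event $G=\{D_t=B_t\text{ for }0\le t\le T\}$ holds w.h.p. On $G$ we have $p_{T+1}=p^*$, and every elite architecture that $p^*$ can generate is already in $D_T$. The corpus never changes again, so on $G$ we have $p_t=\bar p_t$ for \emph{all} $t$.

\textbf{Part 1.} On $G$, $C_t$ is the non-decreasing quantity \eqref{eq:product}.

\textbf{Part 2.} We have $p^*=M(B_T)$ and $p^*(\cdot\mid\cE)=U_{B_T}$, so $p^*$ is a fixed point by \eqref{eq:fixed}.

\textbf{Part 3.} If $C^*=1$, then $U_{B_T}=p^*\in\cF$. Conversely, if $U_{B_T}\in\cF$, it competes in the maximisation defining $M(B_T)$. Then $m_{T+1}\ge1/|B_T|$, and $C^*=m_{T+1}|B_T|\ge 1$.
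\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Now $U_{B_0}=p_0(\cdot\mid\cE)$ competes in the maximisation defining $M(B_0)$. So $m_1\ge1/|B_0|$, and \eqref{eq:product} equals $1$ for every $t\ge1$. The hypothesis is immediate in case~(i). In case~(ii), $B_0=\cE$, so $p_0(\cdot\mid\cE)=U_\cE\in\cF$.
\end{proof}

\section{Extended Remarks}
\label{app:remarks}

Nothing in this appendix is used in the proofs above, whose notation we keep.

\paragraph{Unique maximisers.}
The likelihood of $B_0$ under $\bar p_2$ is $m_2^{|B_0|}\ge m_1^{|B_0|}$, so $\bar p_2$ also maximises it. If that maximiser is unique, then $\bar p_2=\bar p_1$, and the fixed point is reached after one cycle.

\paragraph{An explicit failure probability.}
Let $\ell_t$ list the distinct elite candidates of cycle $t$ in order of first appearance. Call the filter \emph{fixed} if each $D_t$ is a function of $\ell_0,\dots,\ell_t$ that does not depend on $N$. A MinHash--Jaccard test with given hash functions is fixed, whether or not it compares candidates with those admitted earlier in the same batch.

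\begin{proposition}[Exponentially Small Error]
\label{prop:exp}
Under Assumption~\ref{ass:reg}(b) and~(c), with a fixed filter and $K=1/m_0$,
\[
  \E\Bigl[\sup_t\varepsilon_t\Bigr]\le 1-\Prob(G)\le K^2e^{-N/K}.
\]
\end{proposition}

\begin{proof}
The errors are at most $1$ and vanish on $G$, which gives the first inequality. Let $H_t$ be the event that $\ell_s$ is an ordering of $B_s$ for every $s\le t$. We show by induction that $D_t=B_t$ on $H_t$, for every $N$.

Assume this for all earlier cycles. For $s\le t$, on $H_{s-1}$ (with $H_{-1}$ the sure event), batch $s$ is drawn from $\bar p_s$. It misses some element of $B_s$ with probability at most $|B_s|(1-m_s)^N\le Ke^{-N/K}$. By symmetry, it produces each ordering of $B_s$ with the same probability. So each tuple of orderings of $B_0,\dots,B_t$ has probability tending to $\prod_{s\le t}1/|B_s|!>0$. Since $D_t=B_t$ w.h.p., the fixed filter must send every such tuple to $B_t$, which completes the induction.

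Hence $H_T\subseteq G$. A union bound over the $T+1\le K$ batches gives the second inequality.
\end{proof}

\paragraph{Training with repetitions.}
Consider instead the classical CE process. Put $r_t=p_t(\cdot\mid\cE)$, and let $p_{t+1}$ minimise $\KL(\hat r_t\,\|\,\cdot)$ over $\cF$. In the \emph{sampled} version, $\hat r_t$ is the empirical distribution of the elite candidates of cycle $t$, counted with repetitions; the model is unchanged if there are none. In the \emph{population} version, $\hat r_t=r_t$. The instance of Proposition~\ref{prop:counter} stays at $p_0$ in both versions, so claim~(3) and the rate still fail. The positive statements below follow from the standard EM argument~\citep{dayan1997,wu1983,brookes2020}.

\begin{proposition}[Classical CE]
\label{prop:em}
Let $p_0\in\cF$ and $p_0(\cE)>0$.
\begin{enumerate}[noitemsep]
  \item In the population version, $C_t$ is non-decreasing and so has a limit $C^*$.
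  \item In the sampled version with $\cE$ finite, $\E[\varepsilon_t]\le2(|\cE|-1)/(N+1)$.
  \item In the population version, suppose that $\cE$ is finite and $\{p|_\cE:p\in\cF\}$ is a compact subset of $(0,1]^\cE$. Then $C^*=p^*(\cE)$ for a fixed point $p^*$. Without compactness there may be no fixed point.
\end{enumerate}
\end{proposition}

\begin{proof}
If $r$ is supported on $\cE$ and $p(\cE)>0$, then $\KL(r\|p)=\KL(r\|p(\cdot\mid\cE))-\log p(\cE)$. By Jensen's inequality $\KL(r\|p)\ge-\log p(\cE)$, and this also holds when $p(\cE)=0$. Hence
\begin{equation}
  -\log C_{t+1}\le\KL(\hat r_t\|p_{t+1})\le\KL(\hat r_t\|p_t)=\KL(\hat r_t\|r_t)-\log C_t .
  \label{eq:em}
\end{equation}
By induction the right side is finite, so every $C_t$ is positive.

\textbf{Part 1.} Put $\hat r_t=r_t$ in \eqref{eq:em}.

\textbf{Part 2.} Condition on $p_t$, and let $n\sim\mathrm{Bin}(N,C_t)$ count the elite candidates. If $n=0$, then $\varepsilon_t=0$. Otherwise \eqref{eq:em}, together with $1-e^{-x}\le x$ and $\log x\le x-1$, gives
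\[
  \varepsilon_t\le C_t\,\KL(\hat r_t\|r_t)\le C_t\sum_{a:\,r_t(a)>0}\frac{(\hat r_t(a)-r_t(a))^2}{r_t(a)} .
\]
Given $n$, the term indexed by $a$ has mean $(1-r_t(a))/n$. So the sum has mean at most $(|\cE|-1)/n\le 2(|\cE|-1)/(n+1)$. Finally, $\E[1/(n+1)]=\bigl(1-(1-C_t)^{N+1}\bigr)/\bigl((N+1)C_t\bigr)$.

\textbf{Part 3.} Choose a subsequence along which $p_t|_\cE\to p^*|_\cE$ with $p^*\in\cF$. Then $p^*(\cE)=C^*$, and $r_t\to r^*:=p^*(\cdot\mid\cE)$ along the subsequence. For every $p\in\cF$,
\[
  \KL(r_t\|p)\ge\KL(r_t\|p_{t+1})\ge-\log C_{t+1}\ge-\log C^*=\KL(r^*\|p^*).
\]
Since $p$ is positive on the finite set $\cE$, the left side tends to $\KL(r^*\|p)$. So $p^*$ is a fixed point.

For the last assertion, take $\cA=\{0,1\}^2$ and $\cE=\cA\setminus\{00\}$. Let $\cF$ consist of the laws of two independent Bernoulli$(x)$ bits, $0<x<1$. The update replaces $x$ by the conditional mean of a bit given $\cE$, which is $x/(1-(1-x)^2)=1/(2-x)$. This exceeds $x$ throughout $(0,1)$, so there is no fixed point.
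\end{proof}

\end{document}
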